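\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{Gradient Descent is Optimal for Deterministic Convex Optimization\\
with Subquadratic Memory, Down to Accuracy $1/d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a deterministic first-order method with $O(d^2)$ bits of memory
needs $\tilde\Omega(\min\{1/\epsilon^2,d^2\})$ queries to minimize a convex
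Lipschitz function of $d$ variables to accuracy $\epsilon$. For
$\epsilon\ge1/d$ this matches gradient descent and determines the whole
query-memory tradeoff up to polylogarithmic factors, which answers the main
question of Woodworth and Srebro in that range.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
\min_{x\in\R^d:\,\norm{x}\le1}F(x)
\end{equation}
for a convex, $1$-Lipschitz $F$ that is available through exact values and
subgradients. When $\epsilon\le1/\sqrt d$, two kinds of method compete for
finding an $\epsilon$-suboptimal point. Cutting plane methods make
$O(d\log1/\epsilon)$ queries, which is optimal \citep{NY83}, and can be run
with $O(d^2\log1/\epsilon)$ bits. Gradient descent needs only
$O(d\log1/\epsilon)$ bits but makes $O(1/\epsilon^2)$ queries.
\citet{WS19} asked for the tradeoff between these two points. They observed
that there might be nothing in between, so that any real improvement on
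gradient descent would cost the full memory of a cutting plane method.

Later work showed that the query complexity of cutting plane methods is out of
reach with little memory. Those lower bounds are far below $1/\epsilon^2$,
however, and they leave open the question from the other side:
\textbf{can any method with subquadratic memory use substantially fewer queries
than gradient descent?} For deterministic methods, the class for which the
problem was posed, we prove that the answer is no whenever $\epsilon\ge1/d$.

\section{Problem Formulation}

We use the model of \citet{WS19}. A deterministic algorithm with $M$ bits and
$T$ queries consists of arbitrary decoders $\phi_i:\{0,1\}^M\to\R^d$, encoders
$\psi_i:\{0,1\}^M\times\R\times\R^d\to\{0,1\}^M$, and an output map
$\{0,1\}^M\to\R^d$. Starting from $\mu_1=0$, it runs
\begin{equation}
x_i=\phi_i(\mu_i),\qquad \mu_{i+1}=\psi_i(\mu_i,F(x_i),\nabla F(x_i)),
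\end{equation}
and applies the output map to its last state. Only the state carried from one
query to the next is restricted. Let $\mathcal F^d$ be the class of convex,
$1$-Lipschitz functions on $\R^d$ with a global minimizer in the unit ball.
Then $T(d,M,\epsilon)$ is the least $T$ for which some such algorithm outputs an
$\epsilon$-suboptimal point for every $F\in\mathcal F^d$ and every valid choice
of subgradients. The symbols $\tilde\Omega$ and $\tilde\Theta$ hide powers of
$\log d$.

\section{Current Knowledge}\label{sec:known}

With unlimited memory the complexity is $\Theta(1/\epsilon^2)$ for
$\epsilon\ge1/\sqrt d$ and $\Theta(d\log1/\epsilon)$ for polynomially smaller
$\epsilon$. In particular it is always $\Omega(\min\{1/\epsilon^2,d\})$
\citep{NY83}. \citet{WS19} showed that $d\log_2\frac1{2\epsilon}$ bits are
necessary, and that gradient descent can be run with $O(d\log1/\epsilon)$ bits.
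For $\epsilon\le1/\sqrt d$, \citet{BZJb} implemented Vaidya's method with
$O(d\log1/\epsilon)$ queries and $O(d^2\log1/\epsilon)$ bits.

Table~\ref{tab} lists the lower bounds that take memory into account. Each of
the earlier ones is proved at an accuracy for which $1/\epsilon^2$ exceeds the
bound by at least a polynomial factor.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
 & Algorithms & Accuracy & Queries needed\\ \hline
\citet{MSSV} & randomized & $1/\mathrm{poly}(d)$ & $\tilde\Omega(d^{8/3}/M^{4/3})$\\
\citet{BZJa} & deterministic & $d^{-4}$ & $\tilde\Omega(d^{5/3}/M^{1/3})$\\
\citet{CP} & randomized & $2^{-\log^5d}$ & $d^{4/3-o(1)}/M^{1/6}$\\
\citet{MNS} & randomized & $1/\mathrm{poly}(d)$ & $\tilde\Omega(d^2/\sqrt M)$\\
\citet{MNS} & deterministic & $d^{-6.5}/4$ & $\tilde\Omega(\min\{d^{1.6},d^{8/3}/M^{2/3}\})$\\
Theorem~\ref{thm:main} & deterministic & any $\epsilon$ & $\tilde\Omega(\min\{1/\epsilon^2,d^2\})$\\ \hline
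\end{tabular}
\caption{Lower bounds for convex optimization with subquadratic memory $M$.}
\label{tab}
\end{table}

More is known for the feasibility problem, in which the oracle returns
separating hyperplanes and no values. There \citet{Bla} proved that gradient
descent is Pareto-optimal, with an exponent of $1/\epsilon$ that falls from $2$
at linear memory to $0$ at quadratic memory, and \citet{YB} treated
exponentially small $\epsilon$. These bounds do not transfer to optimization,
where all the answers must fit a single convex function.

\section{Main Result}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $d\ge2$, $M\ge1$ and
$0<\epsilon\le1/2$,
\[
T(d,M,\epsilon)\ \ge\ \frac{\min\{1/\epsilon^2,\ d^2\}}{2^{C(1+M/d^2)}\,\log^{19}d}.
\]
\end{theorem}

Question~1 of \citet{WS19} asks for $T(d,M,\epsilon)$ up to polylogarithmic
factors in $T$ and $M$. Together with the bounds quoted at the start of
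Section~\ref{sec:known}, the theorem answers it for all $\epsilon\ge1/d$.

\begin{corollary}
Let $d\ge4$ and $1/d\le\epsilon\le1/\sqrt d$. For an absolute constant $C'$,
\[
T(d,M,\epsilon)=
\begin{cases}
\infty & \text{if } M<d\log_2\frac1{2\epsilon},\\
\tilde\Theta(1/\epsilon^2) & \text{if } C'd\log\frac1\epsilon\le M\le d^2,\\
\tilde\Theta(d) & \text{if } M\ge C'd^2\log\frac1\epsilon.
\end{cases}
\]
Moreover, for fixed $\delta>0$ and large $d$, making at most
$1/\epsilon^{2-\delta}$ queries requires $\Omega(\delta d^2\log1/\epsilon)$ bits.
\end{corollary}

In this range, then, any polynomial saving over gradient descent requires the
memory of Vaidya's method up to a constant factor.

\paragraph{Idea of the proof.}
A resisting oracle hides a random subspace $E$ of dimension $\lfloor d/2\rfloor$
and plays $N\approx d$ rounds of $m$ queries. Round $t$ introduces a fresh
direction $z_t\perp E$, and the minimizer is $-\sum_tz_t/\sqrt N$. Each slope
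created in round $t$ has constant inner product with $z_t$, but it also contains
noise from $E$ of length about $\sqrt m$. An algorithm that could project away
from $E$ would remove the noise at once. One that cannot needs about $m$ answers
to average it out. After normalization $\epsilon\approx1/\sqrt{mN}$, so the
number of queries is $mN\approx1/\epsilon^2$.

The main difficulty is that a steep, noisy affine piece must stay below all the
values reported earlier. We report values of the support function of an
ellipsoid, whose curvature takes care of distant queries. We also shrink the
ellipsoid slightly along each query. As a result, the $j$-th tightest query in
any small neighborhood has slack $\Omega(j/m)$, and so tolerates noise of slope
about $\sqrt{j/m}$. The reciprocal slacks form a harmonic series. This lets us
shape the noise around the old queries while revealing little about $E$.

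\paragraph{Borrowed ideas.}
Hiding the minimizer in a random kernel is due to \citet{MSSV}, and drawing cuts
from the hidden subspace appears in \citet{Bla}. Lemma~\ref{lem:memory} is a
version of the orthogonal correlated vector game of \citet{CP}, which was
sharpened by \citet{MNS}. Affine pieces with decreasing offsets go back to
\citet{Nem94}, and our ellipsoid plays a role similar to the wall function of
\citet{BJLLS}. We also use ball carving \citep{AP,LS}, Maurey's sampling
argument \citep{Pis}, and Gaussian conditioning as in \citet{BM}.

\section{Remaining Challenges}

\paragraph{Higher accuracy.}
For $\epsilon\ll1/d$ our bound stays at $\tilde\Omega(d^2)$, and we do not claim
that it is tight. In particular, we do not settle Question~2 of \citet{WS19},
which asks whether polynomially many queries suffice with nearly linear memory
at superpolynomial accuracy.

\paragraph{Randomization.}
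Our hard function is built from the algorithm's queries, so
Theorem~\ref{thm:main} gives no bound for randomized algorithms.

\begin{thebibliography}{99}\small
\bibitem[Awerbuch and Peleg(1990)]{AP} B.~Awerbuch and D.~Peleg. Sparse partitions. \emph{FOCS}, 1990.
\bibitem[Bayati and Montanari(2011)]{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans.\ Inf.\ Theory}, 2011.
\bibitem[Blanchard(2024)]{Bla} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. \emph{FOCS}, 2024.
\bibitem[Blanchard et~al.(2023a)]{BZJa} M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. \emph{COLT}, 2023.
\bibitem[Blanchard et~al.(2023b)]{BZJb} M.~Blanchard, J.~Zhang, and P.~Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.
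\bibitem[Bubeck et~al.(2019)]{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[Chen and Peng(2023)]{CP} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. \emph{FOCS}, 2023.
\bibitem[Linial and Saks(1993)]{LS} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 1993.
\bibitem[Marsden et~al.(2022)]{MSSV} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem[Menart et~al.(2026)]{MNS} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[Nemirovski(1994)]{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J.~Complexity}, 1994.
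\bibitem[Nemirovski and Yudin(1983)]{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pisier(1981)]{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem[Woodworth and Srebro(2019)]{WS19} B.~Woodworth and N.~Srebro. Open problem: the oracle complexity of convex optimization with limited memory. \emph{COLT}, 2019.
\bibitem[Yu and Blanchard(2026)]{YB} J.~Yu and M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\end{thebibliography}

\appendix

\section{The Resisting Oracle}\label{app:oracle}

\paragraph{Conventions.}
Until the final proof, $d$ exceeds a large absolute constant. We write
$\ell=\ln d$, and $P_U$ for the orthogonal projection onto $U$. ``With high
probability'' (w.h.p.) means with probability $1-d^{-\omega(1)}$, so union
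bounds over polynomially many events are free. We use the following standard
facts. An $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular
values within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$.
A uniform unit vector $v\in\R^d$ satisfies
$\E e^{\inner yv}\le e^{\norm y^2/2d}$, and $\norm{P_Uv}$ is within $s$ of
$\sqrt{\dim U/d}$, except with probability $2e^{-\Omega(ds^2)}$.

\paragraph{Parameters.}
Fix an algorithm with $M$ bits. Let $K=2^{C_0(1+M/d^2)}$, where $C_0\ge2$ is the
absolute constant of Lemma~\ref{lem:memory}, and let $m$ be an integer with
\begin{equation}\label{eq:m}
1\le m\le d/(K^4\ell^{16}).
\end{equation}
Set $\alpha=1/100$, $r=1/(300\ell)$, $\gamma=d^{-10}$, $\xi=d^{-20}$, and
\[
N=\lfloor d/\ell^2\rfloor,\quad \Delta=(m\ell)^{-1/2},\quad
n_*=\lceil mK^2\ell^6\rceil,\quad \lambda=\lfloor N/n_*\rfloor,\quad
R=1000K^2\ell^4\sqrt m.
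\]
By \eqref{eq:m},
\begin{equation}\label{eq:par}
\lambda\ge K^2\ell^7,\qquad d/\lambda\le4mK^2\ell^8,\qquad K\le R\le d.
\end{equation}
A bar denotes rounding, by a fixed rule, to a point within distance $\xi$ whose
coordinates are multiples of $\xi/d$. All other unspecified choices are also
made by fixed measurable rules.

The oracle draws $H\in\R^{\lfloor d/2\rfloor\times d}$ with independent
$\mathcal N(0,1/d)$ entries, and $E$ is the row space of $H$. It answers $mN$
queries, in $N$ rounds of $m$. The round of query $o$ is denoted $t(o)$.

\paragraph{The function.}
For each query with $\norm{x_i}\le2$, the oracle creates a slope $g_i$ and the
piece $f_i(x)=\inner{\bar g_i}x-i\gamma$. Let
\begin{equation}\label{eq:F}
F_i(x)=\max\Big\{-N^{-1/2},\ \ 4R(\norm x-1)-1,\ \ \max_{o\le i}f_o(x)\Big\},
\end{equation}
where $o$ ranges over the pieces created so far. The answer to query $i$ is the
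value and gradient at $x_i$ of the first term attaining this maximum, both
divided by $4R$. Only finitely many queries and answers can occur, so the
algorithm needs no measurability assumption.

\paragraph{The ellipsoid.}
Round $t$ starts with a subspace $S_t$ spanned by rounded vectors and a matrix
$Q_t\succeq0$, where $S_1=\{0\}$ and $Q_1=0$. With $\Pi_t=P_{S_t^\perp}$, these
satisfy $\norm{\Pi_tQ_t\Pi_t}\le\alpha$. Define
\[
\mathcal E_t=\{g\perp S_t:\ \norm g^2+g^\top Q_tg\le1\},\qquad
h_t(x)=\max_{g\in\mathcal E_t}\inner gx .
\]
We round each query so that $\bar x_o\notin S_{t(o)}$. During round $t$, a query
$o$ that has already been made is \emph{tracked} if $\norm{x_o}\le2$ and
$\Pi_t\bar x_o\ne0$. A tracked query is \emph{old} if $t(o)<t$ and \emph{new} if
$t(o)=t$. Its \emph{direction}, its \emph{slack}, and its separation from the
current query $i$ are
\[
u_o=\frac{\Pi_t\bar x_o}{\norm{\Pi_t\bar x_o}},\qquad
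\sigma_o=\frac{h_{t(o)}(\bar x_o)}{h_t(\bar x_o)}-1,\qquad
D_{io}=\sigma_o+\norm{u_o-u_i}^2 .
\]
These depend on $t$, and we write $u_o^t$ when the round matters.

Each round uses a fresh uniform unit vector $v_t$. When the round ends, set
\[
W_t=\big(E+S_t+\spn(z_1,\dots,z_{t-1})\big)^\perp,\quad z_t=P_{W_t}v_t,\quad
Q_{t+1}=Q_t+\frac\alpha m\sum_{o\text{ new}}u_ou_o^\top .
\]
To obtain $S_{t+1}$, start from $S=S_t+\R\bar z_t$. As long as some unit
$q\perp S$ has $q^\top Q_{t+1}q>\alpha$, add $\bar q$ to $S$. Each such addition
lowers the trace of $P_{S^\perp}Q_{t+1}P_{S^\perp}$ by at least $\alpha/2$,
while a round raises it by at most $\alpha$. Hence every $S_t$ has at most $3N$
generators. Also $\mathcal E_{t+1}\subseteq\mathcal E_t$, so slacks are
nonnegative.

\paragraph{Clusters.}
We group the old queries using the following standard lemma.

\begin{lemma}\label{lem:partition}
Any $k$ points of $\R^d$ can be partitioned into clusters of diameter at most
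$8r\log_2k$ so that every ball of radius $2r$ meets at most $1+\log_2k$ clusters.
\end{lemma}
\begin{proof}
Work in phases. At the start of a phase, all unclustered points are available.
Pick an available point, and take the least $j\ge0$ for which the ball of radius
$4r(j+1)$ around it has at most twice as many available points as the ball of
radius $4rj$. Then $j\le\log_2k$. Make the available points of the smaller ball a
cluster, make those of the larger ball unavailable, and repeat. A phase clusters
at least half of its points, so there are at most $1+\log_2k$ phases. Clusters
from the same phase are more than $4r$ apart.
\end{proof}

At the start of round $t$, apply the lemma to the directions of the old queries,
of which there are at most $d^2$, and add an empty cluster $\cC_0$. For a
cluster $\cC$, let $\cC^+$ consist of the old queries whose direction is within
$2r$ of the direction of a member of $\cC$. The directions in $\cC^+$ have
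diameter at most $1/10$. Sort $\cC^+$ by increasing slack and apply Gram--Schmidt
to its directions, skipping dependent ones. This gives orthonormal vectors
$q^\cC_1,q^\cC_2,\dots$. Define a positive definite matrix $\Sigma_\cC$ by
\begin{equation}\label{eq:norm}
\norm y_\cC^2=y^\top\Sigma_\cC y=\xi^2\norm y^2+
\min_{\beta}\Big\{K^2\Big\lVert P_E\Big(y-\sum_j\beta_jq^\cC_j\Big)\Big\rVert^2
+\Delta^2\sum_jj\beta_j^2\Big\}.
\end{equation}
Taking $\beta=0$, or taking $\beta$ to be the coordinates of $y$, shows that
\begin{equation}\label{eq:upper}
\norm y_\cC\le
\begin{cases}
2K\norm y&\text{for all }y,\\
\xi\norm y&\text{if }y\perp E,\\
2\Delta\sqrt j\,\norm y&\text{if $y$ is in the span of the first $j$ directions of }\cC^+.
\end{cases}
\end{equation}

\paragraph{Pools.}
For each cluster $\cC$ and each power of two $n\le2n_*$, the oracle draws an
independent \emph{pool} $G=\Sigma_\cC^{1/2}Z$, where $Z\in\R^{d\times\lambda n}$
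has independent $\mathcal N(0,1/(\lambda n))$ entries. Each pool carries a
subspace $X\subseteq\R^{\lambda n}$, initially $\{0\}$. Each cluster carries a
set of \emph{pinned} queries, initially empty, and $Y$ denotes the span of their
directions. The \emph{load} of a cluster is the number of its pinned queries plus
the number of trials made for it in Algorithm~\ref{alg}. Its \emph{current pool}
is the one whose $n$ is the least power of two exceeding the load.

\paragraph{The slopes.}
A slope has the form $g_i=b_i+10w_i$. The \emph{base} $b_i$ approximates
$\nabla h_t(u_i)$ and lies in the convex set
\begin{multline*}
\mathcal P_i=\Big\{b\perp S_t:\ \norm b\le1,\ \
\inner b{u_i}\ge\overline{h_t(u_i)}-\xi,\\
\inner b{u_o}\le\overline{h_t(u_o)}+\xi-\tfrac13D_{io}\ \text{ for all new }o\le i\Big\}.
\end{multline*}
The \emph{tilt} $w_i$ is a noisy copy of a running vector $\tilde v$. It is
computed from the least squares problem
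\begin{equation}\label{eq:ls}
\Phi=\min\big\{\norm e^2/\Delta^2+\norm c^2\ :\ e\in\R^d,\ c\perp X,\ \ \tilde v-e+Gc\perp Y\big\}.
\end{equation}
Let $\mathcal D$ be the set of normalized nonzero differences of two old
directions.

\begin{algorithm}[h]
\caption{Round $t$ of the Resisting Oracle}\label{alg}
\begin{algorithmic}
\STATE Form the clusters, draw the pools, draw $v_t$, and set $\tilde v=\Pi_tv_t$
\FOR{each query $x_i$ of the round}
 \IF{$\norm{x_i}\le2$}
  \STATE Let the \emph{anchor} $a$ be an old query minimizing $D_{ia}$, if there is an old query
  \STATE Let $b_i$ be the projection onto $\mathcal P_i$ of $\overline{\nabla h_t(u_a)}+u_i-u_a$ (of $u_i$, if there is no anchor)
  \STATE If $a$ exists and $D_{ia}\le r^2$, let $\cC$ be its cluster and pin $a$ to $\cC$; otherwise let $\cC=\cC_0$
  \STATE Pin to $\cC$ every new $o\le i$ with $D_{io}\le r^2$, including $i$
  \WHILE{$w_i$ is undefined}
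   \STATE Solve \eqref{eq:ls} for $\cC$ and its current pool, obtaining $e,c,\Phi$
   \IF{$\abs{\inner{\tilde v}y}>\Delta$ for some $y\in\mathcal D$}
    \STATE $\tilde v\gets\tilde v-\inner{\tilde v}y\,y$ \hfill(update I)
   \ELSIF{$\Phi>1$}
    \STATE $\tilde v\gets\tilde v-e$ \hfill(update II)
   \ELSE
    \STATE $\hat c=c+10\sqrt n\,\omega$, where $\omega$ is a unit vector orthogonal to $X+G^\top Y$ \hfill(trial)
    \STATE $w=\tilde v-e+\Pi_tG\hat c$, and $X\gets X+\R\hat c$
    \STATE If $\abs{\inner w{u_o}}>\alpha r^2$ for some tracked $o$, pin one such $o$ to $\cC$; otherwise set $w_i=w$
   \ENDIF
  \ENDWHILE
  \STATE $g_i=b_i+10w_i$
 \ENDIF
 \STATE Answer according to \eqref{eq:F}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $\omega$ is chosen as a function of the subspace $X+G^\top Y$. The
oracle \emph{aborts} if some $\norm{\bar g_i}$ exceeds $R$, or if the number of
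pins plus passes of the while loop reaches $n_*$ within a round. A cluster with
final load $k$ uses pools with at most $4\lambda k$ columns in total. Hence the
pools used in a round have at most $4\lambda n_*\le4N$ columns. Note that
$\tilde v$, $Y$ and $g_i$ are orthogonal to $S_t$ (we see in \eqref{eq:kkt} that
$e\in Y$), and that every trial has $w\perp Y$.

\section{Analysis of the Ellipsoids}

\begin{lemma}\label{lem:curv}
For unit vectors $u,u'\perp S_t$ we have $\sqrt{1-\alpha}\le h_t(u)\le1$,
$\norm{\nabla h_t(u)-u}\le\alpha$, and
\begin{align}
\norm{\nabla h_t(u)-\nabla h_t(u')-(u-u')}&\le3\alpha\norm{u-u'},\label{eq:lip}\\
\inner{\nabla h_t(u)}{u'}&\le h_t(u')-\tfrac13\norm{u-u'}^2.\label{eq:curv}
\end{align}
\end{lemma}
\begin{proof}
Work in $S_t^\perp$, write $h=h_t$, and let $J=(I+\Pi_tQ_t\Pi_t)^{-1}$. Then
$(1-\alpha)I\preceq J\preceq I$, $h(u)=\sqrt{u^\top Ju}$ and
$\nabla h(u)=Ju/h(u)$. Since $\norm{J/h(u)-I}\le\alpha$, the first two claims
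follow. Next, $\abs{h(u)^2-h(u')^2}\le2\alpha\norm{u-u'}$, which gives
$\abs{1/h(u)-1/h(u')}\le2\alpha\norm{u-u'}$. The vector in \eqref{eq:lip} equals
$(J/h(u)-I)(u-u')+(1/h(u)-1/h(u'))Ju'$, so \eqref{eq:lip} holds. Finally, both
gradients are unit vectors in the norm defined by $J^{-1}\succeq I$, so
\[
h(u')-\inner{\nabla h(u)}{u'}=\frac{h(u')}2\norm{\nabla h(u)-\nabla h(u')}^2_{J^{-1}}
\ge\frac{\sqrt{1-\alpha}\,(1-3\alpha)^2}2\norm{u-u'}^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:slack}
Suppose $j$ old queries have slacks at most $\alpha$ and directions of diameter
at most $1/10$. Then one of them has slack at least $\alpha j/(4m)$.
\end{lemma}
\begin{proof}
Let $o$ be the earliest of them and $g=\nabla h_t(u_o)\in\mathcal E_t$. Each of
the $j$ queries $k$ satisfies
\[
\norm{\Pi_t\bar x_k}\ge h_t(\bar x_k)\ge\frac{h_{t(k)}(\bar x_k)}{1+\alpha}
\ge0.9\norm{\Pi_{t(k)}\bar x_k}.
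\]
Thus $\Pi_tu_k^{t(k)}=\theta u_k^t$ with $\theta\ge0.9$. Also
$\inner g{u_k^t}\ge\inner{u_o^t}{u_k^t}-\alpha\ge0.9$, so
$\inner g{u_k^{t(k)}}^2\ge1/2$. All $j$ queries contribute to $Q_t-Q_{t(o)}$, and
therefore $\norm g^2+g^\top Q_{t(o)}g\le1-\alpha j/(2m)$. It follows that
$(1+\frac{\alpha j}{4m})g\in\mathcal E_{t(o)}$. Since
$\inner g{\bar x_o}=h_t(\bar x_o)$, we get $\sigma_o\ge\alpha j/(4m)$.
\end{proof}

\begin{lemma}\label{lem:base}
The set $\mathcal P_i$ is nonempty, $\abs{\inner{b_i}{u_i}-h_t(u_i)}\le2\xi$, and
every tracked $o\le i$ satisfies
\[
\inner{b_i}{u_o}\le(1+\sigma_o)h_t(u_o)-\tfrac14D_{io}+4\xi .
\]
\end{lemma}
\begin{proof}
New queries have zero slack, so $\nabla h_t(u_i)\in\mathcal P_i$ by
\eqref{eq:curv}. The claims about $u_i$ and about new $o$ follow from the
definition of $\mathcal P_i$. Now let $o$ be old, and put
$\zeta=b_i-\nabla h_t(u_i)$. Projection onto $\mathcal P_i$ does not increase the
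distance to $\nabla h_t(u_i)$. Hence \eqref{eq:lip} and the choice of the anchor
give $\norm\zeta\le3\alpha\sqrt{D_{ia}}+\xi\le3\alpha\sqrt{D_{io}}+\xi$. By
\eqref{eq:curv},
\begin{align*}
\inner{b_i}{u_o}&=\inner{\nabla h_t(u_i)}{u_o}+\inner\zeta{u_o-u_i}+\inner\zeta{u_i}\\
&\le h_t(u_o)-\tfrac13\norm{u_o-u_i}^2+3\alpha D_{io}+4\xi .
\end{align*}
The claim follows because $\sigma_oh_t(u_o)\ge\sigma_o/3$ and
$\frac13-3\alpha\ge\frac14$.
\end{proof}

\section{Analysis of the Tilts}

The oracle accesses a pool only through $G^\top y$ for $y\in Y$ and through
$G\hat c$ in trials. Fix a pool $G=\Sigma_\cC^{1/2}Z$, condition on all the other
randomness, and let $Y'=\Sigma_\cC^{1/2}Y$. While the pool is current, what has
been revealed is the restriction of $Z^\top$ to $Y'$ and the restriction of $Z$
to $X$. Each access is determined by the earlier ones, and orthogonal components
of a Gaussian are independent. By induction on the accesses,
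\begin{equation}\label{eq:cond}
\text{given the history, $P_{Y'^\perp}ZP_{X^\perp}$ is distributed as
$P_{Y'^\perp}\tilde ZP_{X^\perp}$,}
\end{equation}
where $\tilde Z$ is an independent copy of $Z$. The next lemma shows that the
large multiple of $\omega$ in each trial keeps the algorithm from finding the
kernel of $G^\top$.

\begin{lemma}\label{lem:pool}
W.h.p., whenever \eqref{eq:ls} is solved,
$\frac12\norm y_\cC\le\norm{P_{X^\perp}G^\top y}\le2\norm y_\cC$ for all $y\in Y$.
\end{lemma}
\begin{proof}
Fix a pool and let $p=\lambda n$. Let $y_1,y_2,\dots$ be an orthonormal basis of
$Y'$, listed in the order in which the vectors $Z^\top y_j$ are revealed. There
are at most $n$ of them, and the pool is used in at most $n$ trials. When
$Z^\top y_j$ is revealed, put $\eta_j=P_{X^\perp}Z^\top y_j+P_X\eta_j'$ with a
fresh $\eta'_j\sim\mathcal N(0,I/p)$. By \eqref{eq:cond}, $\eta_j$ is
$\mathcal N(0,I/p)$ and independent of the past. Padding at the end with fresh
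Gaussians gives a matrix $\Gamma=(\eta_1,\dots,\eta_n)$. W.h.p.\ its singular
values lie in $[0.9,1.1]$. Since $X$ only grows,
$P_{X^\perp}Z^\top y_j=P_{X^\perp}\eta_j$ at all later times. It therefore
suffices to prove that $\norm{P_X\Gamma}\le0.35$.

The Lagrange conditions for \eqref{eq:ls} are
\begin{equation}\label{eq:kkt}
e\in Y,\qquad c=-P_{X^\perp}G^\top e/\Delta^2 .
\end{equation}
So $c\in X+G^\top Y$, and after a trial this growing space also contains
$\omega$. It contains each $\eta_j$ from the time $\eta_j$ is defined. Hence the
vectors $\omega_1,\omega_2,\dots$ of the trials are orthonormal, and each is
orthogonal to all earlier $\eta_j$. Let $\Omega$ have these vectors as columns,
padded with zeros to $n$ columns. For fixed unit $s,s'\in\R^n$,
\[
s^\top\Omega^\top\Gamma s'=\sum_js'_j\Big\langle\sum_{k:\ \omega_k\text{ precedes }\eta_j}s_k\omega_k,\ \eta_j\Big\rangle .
\]
The $j$-th term is conditionally centered Gaussian with variance at most
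$(s'_j)^2/p$. So the sum exceeds $1/10$ with probability at most $e^{-p/200}$. A
union bound over two $\frac14$-nets of size $9^n$ gives
$\norm{\Omega^\top\Gamma}\le1/5$ w.h.p.

Every trial has $\norm c\le1$. Thus any $x=\sum_k\beta_k\hat c_k\in X$ equals
$10\sqrt n\,\Omega\beta+x'$ with $\norm{x'}\le\sqrt n\norm\beta$. Consequently
$\norm x\ge9\sqrt n\norm\beta$ and
$\norm{\Gamma^\top x}\le(2+1.1)\sqrt n\norm\beta\le0.35\norm x$.
\end{proof}

\begin{lemma}\label{lem:noise}
W.h.p., every trial satisfies the following. If $y$ is a tracked direction or a
difference of two tracked directions, then
\begin{equation}\label{eq:noise}
\abs{\inner y{G(\hat c-c)}}\le\frac{10\ell}{\sqrt\lambda}\norm y_\cC,\qquad
\abs{\inner y{G\hat c}}\le4\norm y_\cC .
\end{equation}
Moreover, $\norm{G\hat c}\le96K^2\ell^4\sqrt m$ and
$\norm{P_{E^\perp}G\hat c}\le24\sqrt d\,\xi$.
\end{lemma}
\begin{proof}
Condition on the history before the trial, which determines $y$, $c$ and
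$\omega$. We have $c,\omega\perp X$ and $P_{Y'}Z\omega=0$, and
Lemma~\ref{lem:pool} gives $\norm{P_{Y'}Zc}\le2$. By \eqref{eq:cond}, the
variables $\inner y{G\omega}$ and $\inner y{Gc}$ are Gaussian with variance at
most $\norm y_\cC^2/(\lambda n)$. The first has mean zero, and the mean of the
second is at most $2\norm y_\cC$ in absolute value. W.h.p.\ both lie within
$\ell$ standard deviations of their means, which gives \eqref{eq:noise}.
Similarly, since $\norm{\hat c}\le11\sqrt n$, w.h.p.\
$\norm{Z\hat c}\le2+22\sqrt{d/\lambda}\le24\sqrt{d/\lambda}$. Then
$\abs{\inner x{G\hat c}}\le24\sqrt{d/\lambda}\,\norm x_\cC$ for every
$x\in\R^d$, and the last two claims follow from \eqref{eq:upper} and
\eqref{eq:par}.
\end{proof}

\begin{lemma}\label{lem:updates}
A round has at most $m\ell$ updates, and each decreases $\norm{\tilde v}$. The
coefficients $\abs{\inner{\tilde v}y}$ of its updates I sum to at most
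$1/\Delta$. W.h.p., the norms $\norm e_\cC$ of its updates II sum to at most $2$.
\end{lemma}
\begin{proof}
Initially $\norm{\tilde v}^2\le1$. An update I decreases it by
$\inner{\tilde v}y^2\ge\Delta\abs{\inner{\tilde v}y}\ge\Delta^2$. For an update
II, \eqref{eq:kkt} and $\inner e{\tilde v-e+Gc}=0$ give
$\inner e{\tilde v}=\Delta^2\Phi$. The decrease is therefore
$2\Delta^2\Phi-\norm e^2\ge\Delta^2\Phi\ge\Delta^2$. By Lemma~\ref{lem:pool} and
$\Phi>1$, we have $\norm e_\cC\le2\Delta^2\norm c\le2\Delta^2\Phi$, which is at
most twice the decrease.
\end{proof}

\begin{lemma}\label{lem:abort}
W.h.p., the oracle does not abort.
\end{lemma}
\begin{proof}
A trial has $\norm{\tilde v-e}\le2$, so Lemma~\ref{lem:noise} gives
$\norm{\bar g_i}\le R$. It remains to count the passes and pins of a round, up
to a possible abort.

Consider two consecutive trials with the same query, the same $\tilde v$ and the
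same pool, and mark the quantities of the second with primes. The first trial
pinned some $o$ with $\abs{\inner w{u_o}}>\alpha r^2$. By \eqref{eq:noise},
\eqref{eq:upper} and \eqref{eq:par},
$\abs{\inner{u_o}{G(\hat c-c)}}\le20\ell^{-5/2}\le\alpha r^2/2$. Since
$\tilde v-e'+Gc'\perp u_o$,
\[
\alpha r^2/2\le\abs{\inner{\tilde v-e+Gc}{u_o}}
\le\norm{e'-e}+\norm{c'-c}\,\norm{P_{X^\perp}G^\top u_o}.
\]
Here $X'=X\oplus\R\hat c$ and $\norm{\hat c}\ge10$, so Lemmas~\ref{lem:pool}
and~\ref{lem:noise} give
$\norm{P_{X^\perp}G^\top u_o}\le(2+0.4)\norm{u_o}_\cC\le5K$. The feasible set of
the second problem \eqref{eq:ls} is an affine subspace of the feasible set of
the first. By Pythagoras,
\[
\Phi'-\Phi=\norm{e'-e}^2/\Delta^2+\norm{c'-c}^2\ge\big(\alpha r^2/(12K)\big)^2 .
\]
Trials have $0\le\Phi\le1$, so a run of such trials has length $O(K^2\ell^4)$. A
round has $m$ queries and at most $m\ell$ updates. It uses at most $m$ clusters,
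with $O(\ell)$ pools each. Hence there are $O(m\ell)$ runs and $O(mK^2\ell^5)$
passes.

Each pass adds at most one pin, and anchors account for at most $m$ pins. Apart
from these, a new query $o$ is pinned to $\cC\ne\cC_0$ only if $\cC$ contains an
anchor whose direction is within $2r$ of $u_o$. By Lemma~\ref{lem:partition}
there are $O(\ell)$ such clusters for each $o$. The total count is
$O(mK^2\ell^5)<n_*$.
\end{proof}

\begin{lemma}\label{lem:tilt}
W.h.p., $\abs{\inner{w_i}{u_o}}\le\alpha D_{io}$ for every tilt $w_i$ and every
tracked $o\le i$.
\end{lemma}
\begin{proof}
If $D_{io}>r^2$, this holds because the trial was accepted. If $D_{io}\le r^2$
and $o$ is new, then $o$ is pinned and $\inner{w_i}{u_o}=0$.

Suppose that $D_{io}\le r^2$ and $o$ is old. Then $D_{ia}\le D_{io}\le r^2$, so
the anchor belongs to $\cC$ and is pinned. The vector $y=u_o-u_a$ has
$\norm y\le2\sqrt{D_{io}}\le2r$, so $o\in\cC^+$. Let $j$ be the later of the
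positions of $o$ and $a$ in $\cC^+$. The first $j$ members of $\cC^+$ have slack
at most $\max\{\sigma_o,\sigma_a\}\le D_{io}\le\alpha$. Lemma~\ref{lem:slack}
therefore gives $j\le4mD_{io}/\alpha$. In a trial,
$\abs{\inner{\tilde v}y}\le\Delta\norm y$ and $\norm e\le\Delta$. By
\eqref{eq:noise} and \eqref{eq:upper},
\[
\abs{\inner{w_i}{u_o}}=\abs{\inner{w_i}y}\le2\Delta\norm y+4\norm y_\cC
\le10\Delta\sqrt j\,\norm y\le\frac{40D_{io}}{\sqrt{\alpha\ell}}\le\alpha D_{io}.\qedhere
\]
\end{proof}

\section{The Memory Constraint}

So far we have not used the bound on memory. We now use it to show that
$\tilde v$ stays close to its initial value. The first step is that limited
information about $H$ does not suffice to find an approximate null vector
correlated with a fresh random direction.

\begin{lemma}\label{lem:memory}
There are absolute constants $c_0,C_0>0$ for which the following holds, with
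$K=2^{C_0(1+M/d^2)}$. Let $\Theta$ be a random variable whose conditional law
given $H$ is at most $2^{M+d^2}\nu$, for a fixed probability measure $\nu$. Let
$v$ be a uniform unit vector independent of $(H,\Theta)$, and let $y$ be a
measurable function of $(\Theta,v)$. Then
\[
\Pr\big[\norm y\le3,\ \inner yv\ge1/250,\ \norm{Hy}\le6/K\big]\le2e^{-c_0d}.
\]
\end{lemma}
\begin{proof}
Choose $c_0<1/10$ so small that $\Pr[\norm{P_Uv}>1/1500]\le e^{-c_0d}$ for every
subspace $U$ of dimension at most $k=\lceil c_0d\rceil$. Let $\pi$ be the
conditional probability of the stated event given $(H,\Theta)$. Draw $k$
independent copies of $v$, with outputs $y^1,\dots,y^k$. Let $\mathcal G$ be the
event that every $y^j$ has $\norm{Hy^j}\le6/K$ and lies at distance at least
$1/500$ from the span of its predecessors.

If $\norm y\le3$, $\inner yv\ge1/250$ and $\norm{P_Uv}\le1/1500$, then $y$ is at
distance at least $1/500$ from $U$. Exposing the copies one at a time gives
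$\Pr[\mathcal G\mid H,\Theta]\ge(\pi-e^{-c_0d})_+^k$.

Suppose instead that $\Theta\sim\nu$ were independent of $H$, and fix
$y^1,\dots,y^k$ satisfying the distance conditions. Given $Hy^1,\dots,Hy^{j-1}$,
the vector $Hy^j$ is Gaussian with covariance at least $I/(500^2d)$. Multiplying
its maximal density by the volume of a ball shows that $\norm{Hy^j}\le6/K$ has
conditional probability at most $(C_1/K)^{\lfloor d/2\rfloor}$, for an absolute
constant $C_1$. Returning to the true law of $\Theta$,
\[
\E(\pi-e^{-c_0d})_+^k\le\Pr[\mathcal G]\le2^{M+d^2}(C_1/K)^{k\lfloor d/2\rfloor}.
\]
By Jensen's inequality,
$\E\pi\le e^{-c_0d}+2^{(1+M/d^2)d/c_0}(C_1/K)^{\lfloor d/2\rfloor}$. The last term
is at most $e^{-d}$ when $C_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:drift}
W.h.p., $\norm{\Pi_tv_t-\tilde v}\le1/10$ throughout every round $t$.
\end{lemma}
\begin{proof}
Fix $t$. We show that a violation yields a vector $y$ as in
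Lemma~\ref{lem:memory}, and then that $y$ can be computed from $v_t$ and little
else.

\emph{The vector.} The \emph{atoms} are $0$, the vectors $P_Ey$ for
$y\in\mathcal D$, and the vectors $P_Eq_j^\cC$. There are $d^{O(1)}$ atoms. They
have norm at most $1$ and are determined before $v_t$ is drawn. So w.h.p.\ each
has inner product at most $\ell/\sqrt d$ with $v_t$ in absolute value. Also
$\norm H\le2$ w.h.p.

Suppose that at some moment $x=\Pi_tv_t-\tilde v$ has norm greater than $1/10$.
Since $x\perp S_t$ and $\norm{\tilde v}\le\norm{\Pi_tv_t}$, we have $\norm x\le2$
and $\inner x{v_t}\ge\norm x^2/2\ge1/200$. The vector $x$ is the sum of the
vectors subtracted in the updates so far. For an update II, let $\beta$ attain
the minimum in \eqref{eq:norm} for $e$. Then $P_Ee$ is within $\norm e_\cC/K$ of
$\sum_j\beta_jP_Eq_j^\cC$, and
\[
\sum_j\abs{\beta_j}\le\Big(\sum_{j\le d}\frac1j\Big)^{1/2}\Big(\sum_jj\beta_j^2\Big)^{1/2}
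\le\frac{\sqrt{2\ell}}\Delta\norm e_\cC .
\]
By Lemma~\ref{lem:updates}, $P_Ex$ is therefore within $2/K$ of a combination of
atoms whose coefficients have absolute sum at most
$(1+2\sqrt{2\ell})/\Delta\le\Lambda:=4\ell\sqrt m$. This combination is the mean
of $\Lambda$ times a random signed atom. The average of $n_*$ independent copies
has mean squared error at most $\Lambda^2/n_*\le1/(2K)^2$. Fix a realization
with at most this error, round its atoms, and call the resulting average $x'$.
Then $\norm{P_Ex-x'}\le3/K$ and, by \eqref{eq:m},
$\abs{\inner{x'}{v_t}}\le\Lambda(\ell/\sqrt d+\xi)\le1/1000$. The vector
$y=x-x'$ is within $3/K$ of $P_{E^\perp}x$, so
\begin{equation}\label{eq:win}
\norm y\le3,\qquad\inner y{v_t}\ge1/250,\qquad\norm{Hy}\le6/K .
\end{equation}

\emph{Computing the vector.} The \emph{library} of round $t$ contains the
following items, all determined before $v_t$ is drawn:
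\begin{itemize}
\item the algorithm's memory state at the start of the round, and the generators of $S_t$;
\item the vectors $\bar x_o$ and $\bar g_o$ for the pieces of earlier rounds, and $\overline{\nabla h_t(u_o)}$ for old $o$;
\item the rounded atoms, and the pools.
\end{itemize}
Items are named by their indices, which come from a fixed set of size
$d^{O(1)}$. If a name does not occur in the run, it refers to zero or, in the
case of a pool, to an independent pool with $\Sigma=I$.

The \emph{script} records the following, up to the moment considered above.
\begin{itemize}
\item For each query: the number $\overline{h_t(u_i)}$, and the names of the anchor, the cluster, and the term of \eqref{eq:F} that gave the answer.
\item For each pass: the name of the pool, the branch taken, and the names of the queries involved in an update I or pinned after a trial.
\item The names and signs of the $n_*$ atoms in $x'$.
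\end{itemize}
A script consists of $O(n_*)$ symbols from an alphabet of size $d^{O(1)}$, and it
names pools with at most $4N$ columns in total. Since $n_*\le N$, there are
$e^{O(N\ell)}=e^{o(d)}$ strings of this form. For each such string $s$, let
$\Theta_s$ consist of the memory state, the generators of $S_t$, and the library
items belonging to the names in $s$.

If $s$ is the true script, then $s$, $\Theta_s$ and $v_t$ suffice to replay the
round. Indeed, the memory state gives the next query, and with $S_t$ it gives
$u_i$. The recorded numbers give $\mathcal P_i$, and the anchor's items then give
$b_i$. The pinned queries are either named in $s$ or computed from the new
directions. Given these and the pool, we can compute $e$, $c$, $\omega$, $w$ and
the updates. None of these computations uses $E$, $Q_t$ or $\Sigma_\cC$. The
named term of \eqref{eq:F} gives the exact answer, and hence the next memory
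state. Thus $y=y_s(\Theta_s,v_t)$ for a fixed function $y_s$, which we set to
zero wherever the replay is undefined.

\emph{The union bound.} Fix any string $s$. Then $v_t$ is independent of
$(H,\Theta_s)$. Besides the $M$ memory bits, $\Theta_s$ contains $O(N)$ rounded
vectors of norm at most $d$, each with $e^{O(d\ell)}$ possible values, and at
most $4N$ pool columns. Given $H$ and the earlier rounds, these columns are
independent centered Gaussians whose covariances have eigenvalues in
$[d^{-41},d^3]$. Each therefore has density at most $e^{O(d\ell)}$ with respect
to $\mathcal N(0,d^3I)$. Let $\nu$ be the product of these reference Gaussians
and the uniform law on the discrete items. The conditional law of $\Theta_s$
given $H$ is at most $2^Me^{O(Nd\ell)}\nu\le2^{M+d^2}\nu$. By
Lemma~\ref{lem:memory}, the probability that some $y_s$ satisfies \eqref{eq:win}
is at most $e^{o(d)}\cdot2e^{-c_0d}$.
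\end{proof}

\section{Query Lower Bound}

\begin{theorem}\label{thm:core}
If $m$ satisfies \eqref{eq:m} and $\epsilon<1/(8R\sqrt N)$, then
$T(d,M,\epsilon)\ge mN$.
\end{theorem}
\begin{proof}
Take an algorithm that makes fewer than $mN$ queries. Treat its output as a
further query, repeated until there are $mN$ queries, and run it against the
oracle of Appendix~\ref{app:oracle}. We show that w.h.p.\ it fails on $F/(4R)$,
where $F=F_{mN}$. By Lemma~\ref{lem:abort} the oracle does not abort, so $F$ is
convex and $4R$-Lipschitz.

\emph{The answers are correct for $F$.} Let $g_i$ be created in round $t$, and
recall that $g_i\perp S_t$. For tracked $o\le i$, Lemmas~\ref{lem:base}
and~\ref{lem:tilt} give $\inner{g_i}{u_o}\le(1+\sigma_o)h_t(u_o)+4\xi$, because
$10\alpha\le1/4$. Multiplying by $\norm{\Pi_t\bar x_o}\le3$ gives
\[
\inner{g_i}{\bar x_o}\le h_{t(o)}(\bar x_o)+12\xi .
\]
This also holds if $\Pi_t\bar x_o=0$. The same lemmas give
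$\inner{g_i}{\bar x_i}\ge h_t(\bar x_i)-6\xi$. Replacing $g_i$ by $\bar g_i$ and
$\bar x_o$ by $x_o$ changes these inner products by $O(R\xi)$. So for any two
pieces $o<i$,
\begin{equation}\label{eq:values}
f_i(x_o)<h_{t(o)}(\bar x_o)-(o+\tfrac12)\gamma<f_o(x_o),
\end{equation}
and the second inequality holds for every piece $o$. Thus later pieces are
inactive at a query of norm at most $2$. At a query of larger norm, the second
term of \eqref{eq:F} exceeds all the others. Every answer is therefore the value
and the gradient of the first active term of $F/(4R)$. Since $h_t\ge0$,
\eqref{eq:values} also shows that $F(x_i)\ge-2d^{-8}$ at every query.

\emph{The minimum of $F$.} The vectors $z_t$ are orthogonal and have norm at most
$1$, so $x^*=-N^{-1/2}\sum_tz_t$ lies in the unit ball. The subspace $W_t$ is
determined before $v_t$ is drawn and has dimension at least $d/2-4N$. Hence
w.h.p.\ $\norm{z_t}^2\ge0.4$ for all $t$. Let $g_i$ be created in round $t$.
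Since $W_t$ is orthogonal to both $E$ and $S_t$, Lemmas~\ref{lem:noise}
and~\ref{lem:drift} give
\[
\norm{P_{W_t}(w_i-v_t)}\le\tfrac1{10}+\Delta+24\sqrt d\,\xi\le\tfrac18 .
\]
It follows that $\inner{g_i}{z_t}\ge10(0.4-\frac18)-1=1.75$ and
$\norm{P_{W_t}g_i}\le13$. For $j<t$ we have $\bar z_j\in S_t$, so
$\abs{\inner{g_i}{z_j}}\le2R\xi$. For $j>t$ we have $W_j\subseteq W_t$. The terms
$\inner{g_i}{z_j}=\inner{P_{W_j}g_i}{v_j}$ are then martingale differences,
conditionally sub-Gaussian with variance proxy $169/d$. Their sum is below $-1/2$
with probability $e^{-\Omega(d/N)}=e^{-\Omega(\ell^2)}$. So w.h.p.\ every slope
satisfies $\inner{g_i}{\sum_jz_j}\ge1.2$, and every piece satisfies
$f_i(x^*)\le-N^{-1/2}$. By \eqref{eq:F}, $x^*$ is a global minimizer of $F$, with
value $-N^{-1/2}$.

Fix an outcome in which all these events occur. Then $F/(4R)\in\mathcal F^d$. The
algorithm is deterministic, so on this function it makes exactly the queries
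$x_i$. Its output has error at least
$(N^{-1/2}-2d^{-8})/(4R)\ge1/(8R\sqrt N)>\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At least one query is needed when $\epsilon\le1/2$, so bounded $d$ is covered by
enlarging $C$. Let $d$ be large, and put
$T_0=\min\{1/\epsilon^2,d^2\}/(K^4\ell^{19})$. Since $K^4=2^{4C_0(1+M/d^2)}$, it
suffices to show that $T(d,M,\epsilon)\ge T_0$.

If $T_0<N$, then $T_0\le\min\{1/\epsilon^2,d\}/\ell^2$, and the claim follows
from the bound $\Omega(\min\{1/\epsilon^2,d\})$ of \citet{NY83}. Otherwise take
$m=\lceil T_0/N\rceil\le2T_0/N$. Then $m\le4d/(K^4\ell^{17})$, so \eqref{eq:m}
holds. Moreover,
\[
8R\sqrt N\le8000K^2\ell^4\sqrt{2T_0}\le\frac{12000}{\epsilon\,\ell^{11/2}}<\frac1\epsilon .
\]
Theorem~\ref{thm:core} now gives $T(d,M,\epsilon)\ge mN\ge T_0$.
\end{proof}

\end{document}
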